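\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\trivlist\item[\hskip\labelsep{\bf Proof :}]}{\hfill$\Box$\endtrivlist}
\newcommand{\Z}{\mathbb Z}\newcommand{\Q}{\mathbb Q}\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathcal G}\newcommand{\Ot}{\widetilde O}
\newcommand{\sig}{\operatorname{sig}}\newcommand{\co}{\operatorname{co}}
\newcommand{\lc}{\operatorname{lc}}
\newcommand{\dist}[1]{\langle #1\rangle}

\title{Signature and Determinant of Integer Toeplitz Matrices\\ in Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The determinant of a \textsc{Toeplitz} matrix of order $n$ with integer entries
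of $\tau$ bits has about $n\tau$ bits, but the known algorithms spend about
$n^2\tau$ binary operations on it. They spend as much on the signature of a
Hermitian \textsc{Toeplitz} matrix over $\Z[i]$. We give a Monte Carlo algorithm
which solves both problems exactly in $O(n^{1.74}\tau^{1+\varepsilon})$ binary
operations, for every $\varepsilon>0$. No genericity, regularity or conditioning
is assumed.

The same bound holds for determinants of integer matrices given by displacement
generators of bounded length, and so for any single coefficient of a symmetric or
classical subresultant of two integer polynomials. The main tool is a
structure-theorem: for every invertible integer matrix, a few columns of a random
\textsc{Toeplitz} matrix, taken along two arithmetic progressions, give a
projection of the inverse which can be recovered exactly from a short
approximation.
\end{abstract}

\section{Introduction}

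Let $T=(t_{i-j})$ be a Hermitian \textsc{Toeplitz} matrix of order $n$ whose
entries are Gaussian integers of $\tau$ bits. By the rules of \textsc{Jacobi} and
\textsc{Iohvidov} \cite{Io}, its signature can be read from its leading principal
minors. \textsc{Brunie} and \textsc{Saux Picart} \cite{BSP} identified these
minors with the constant terms of a sequence of symmetric subresultants. They
obtained a fraction-free algorithm for the signature and the determinant, with
$\Ot(n)$ arithmetical operations and $\Ot(n^2\tau)$ binary operations. (The sign
$\Ot$ hides logarithmic factors.)

The arithmetical cost is nearly optimal. The binary cost is $n$ times the size of
the input and of the output. One meets the same bound with classical
subresultants \cite{LR}, or by running a fast algorithm over a field
\cite{BGY,Mo,BA,Ka,BJS} modulo many primes. There are two reasons for this.
First, the leading minors can have a total size of order $n^2\tau$, so a faster
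method must not compute them all. Second, the general lower bound for the modulus
of a nonzero eigenvalue is only $2^{-\Ot(n\tau)}$, and a single vector written at
this precision already has quadratic size. We know of no earlier subquadratic
bound for either problem.

In this article we compute the signature and the determinant in
$O(n^{1.74}\tau^{1+\varepsilon})$ binary operations (Theorem~\ref{main} and
Corollary~\ref{cor}). The algorithm is of Monte Carlo type: for every input, its
answer is exact with probability at least $2/3$. It applies to all integer
matrices given by displacement generators of bounded length, symmetry being
required for the signature only.

We follow the plan of the block methods of \textsc{Coppersmith} \cite{Co} and of
\textsc{Kaltofen} and \textsc{Villard} \cite{KV}. The inverse of a matrix $A$ is
computed with about $n\tau/m$ bits only. A projection $X^tA^{-1}X$, of order about
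$m$, is then recovered exactly as a matrix fraction. Structured projections were
proposed by \textsc{Eberly}, \textsc{Giesbrecht}, \textsc{Giorgi},
\textsc{Storjohann} and \textsc{Villard} \cite{EGGSV}. The works closest to ours
concern polynomial matrices over a field. \textsc{Villard} \cite{Vi} treats
generic \textsc{Sylvester} matrices. \textsc{Karpman}, \textsc{Pernet},
\textsc{Signargout} and \textsc{Villard} \cite{KPSV} compute the characteristic
polynomial of a generic \textsc{Toeplitz} matrix in $O(n^{1.58})$ field
operations, and the minimal polynomial of an arbitrary one in $O(n^{1.86})$. These
results do not lower the binary cost of an integer determinant.

The main difficulty is to dispense with genericity. The projection of
\cite{Vi,KPSV} is a corner of the inverse. It already fails for a tridiagonal
matrix such as the one with diagonals $1,3,1$: the columns of the corner satisfy
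$m-1$ very short relations modulo $\Z$, and the last relation is as long as the
determinant. We take instead the columns $0,1,\dots,m-1$ and $0,e,\dots,(m-1)e$
of a random \textsc{Toeplitz} matrix, where $e$ is a prime of order $n/m$. A
vector which escapes the first family is close to a rational function with a
denominator $Q$ of small degree. The number of such vectors is governed by the
$n$-th power of the \textsc{Mahler} measure of $Q$, and the probability of
escaping the second family by the $(-2n)$-th power. This is our
structure-theorem. Two further ingredients are a lattice reduction of almost
cubic cost, and a treatment at low precision of the small eigenvalues and of the
repeated invariant factors.

Section 2 fixes the notations and lists the algorithms which we borrow. The
structure-theorem is proved in Section 3. In Section 4 we compute the projections
of the inverse, and in Section 5 we deduce the signature and the determinant.

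\section{Definitions and Notations}

Logarithms are in base 2. The \emph{size} of an integer matrix is the largest
binary length of its entries. For a vector or a polynomial $v$, we write $|v|$ for
the largest modulus of its coefficients, $|v|_1$ for the sum of these moduli and
$\|v\|$ for the Euclidean norm. We write $\dist v$ for the least value of $|v-z|$
with $z$ integral, and $\co_l(v)$ for the coefficient of $x^l$. Real matrices
carry the spectral norm. The signature $\sig A$ is the number of positive
eigenvalues minus the number of negative ones.

We fix $\varepsilon>0$ and assume that $n$ is large enough; matrices of bounded
order are treated by elimination. Throughout, $\sigma$ is an integer and
$$m=\lfloor n^{1/2.72}\rfloor,\qquad \sigma\ge \frac{n\log n}{m},\qquad
V=2^{10\sigma},\qquad \mathcal C=m^{3+\varepsilon}\sigma^{1+\varepsilon}.$$
We shall use freely that $m^2\le n=O(m^3)$, that $\sigma\ge m^{3/2}$ and that
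$(4n)^{2m}\le 2^\sigma$. In particular $\Ot(n\sigma)=O(\mathcal C)$.

\subsection{Division of polynomials}

The \textsc{Mahler} measure of $v=\lc(v)\prod(x-\xi)$ is
$M(v)=|\lc(v)|\prod\max(1,|\xi|)$. It is multiplicative, it is at least $1$ on
nonzero integer polynomials, and $M(v)\le|v|_1\le2^{\deg v}M(v)$.

\begin{lemma}\label{div}
If $v,f\in\C[x]$, $v\ne0$, $N\ge1$ and $\deg(vf)\le N$, then
$M(v)\,|f|_1\le N^{\deg v}\,|vf|_1$.
\end{lemma}

\begin{proof}
By induction it suffices to take $v=x-\xi$. Put $h=vf$. The coefficient $f_k$
equals both $\sum_{j>k}h_j\xi^{j-k-1}$ and $-\sum_{j\le k}h_j\xi^{j-k-1}$. Hence
$|f_k|\le|h|_1/\max(1,|\xi|)$, and $f$ has at most $N$ coefficients.
\end{proof}

\subsection{\textsc{Toeplitz}-like matrices}

Let $Z$ be the lower shift matrix of the appropriate order. A \emph{generator} of
length $\alpha$ of a matrix $B$ is a pair $(G,H)$ of matrices with $\alpha$
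columns such that $\nabla B:=B-ZBZ^t=GH^t$. Equivalently, with indices starting
from $0$ and entries of negative index equal to zero,
\begin{equation}\label{gen}
B_{ij}=\sum_{l\ge0}(GH^t)_{i-l,\,j-l}.
\end{equation}
We call $B$ \emph{\textsc{Toeplitz}-like of size $\tau$} if it is given by an
integer generator of bounded length and of size $\tau$. The implied constants may
depend on this length, which is $2$ for a \textsc{Toeplitz} matrix. A product of
$B$ by a vector takes $O(\alpha)$ products of polynomials. The class is stable
under sums, products, transposition, extraction of a contiguous block and assembly
of a bounded number of blocks. The new generator has size $O(\tau+\log n)$ and
costs $\Ot(n\tau)$ binary operations \cite{Pa}.

We borrow three algorithms.
\begin{itemize}
\item[(F1)] Over a prime field $\F_\ell$ with $\ell\ge n^3$, the rank and the
determinant of a \textsc{Toeplitz}-like matrix are computed by a randomized
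algorithm in $\Ot(n)$ field operations (\cite{Ka}, \cite[Ch.~5]{Pa}, \cite{BJS};
the rank is obtained deterministically in \cite{KN}).
\item[(F2)] The characteristic polynomial of an integer matrix of order $k$ and
size $\beta$ is computed by a Monte Carlo algorithm in $(k^{2.7}\beta)^{1+o(1)}$
binary operations \cite{KV}. It gives the determinant and, for a symmetric matrix,
the signature by the rule of \textsc{Descartes}.
\item[(F3)] The product of an $m\times O(m^{1.72})$ matrix by an
$O(m^{1.72})\times m$ matrix takes $O(m^3)$ operations, hence $\Ot(m^3\beta)$
binary operations for integers of size $\beta$. Indeed the exponent $\omega(k)$ of
rectangular multiplication is convex, $\omega(1.5)\le2.7966$ and
$\omega(1.75)\le3.0216$ \cite[Table 3]{LU}, so that $\omega(1.72)<2.995$.
\end{itemize}

\subsection{The projection}

We identify a column $y$ of length $n$ with the polynomial $\sum y_ix^{n-1-i}$. If
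$Y=(g_{n-1-i+j})$ is a \textsc{Toeplitz} matrix with $n$ rows and
$v=\sum v_jx^j$, then
\begin{equation}\label{conv}
\sum_j v_j\,(Y^ty)_j=\sum_l\co_l(vy)\,g_l .
\end{equation}
A \emph{random \textsc{Toeplitz} matrix of range $N$} has independent $g_l$,
uniform among the integers of $[0,N)$. Since $\F_p[x]$ has no zero divisors,
(\ref{conv}) shows that $g\mapsto Y^ty$ is onto modulo $p$ when
$y\not\equiv0\bmod p$. This gives a well-known property, which holds for $Y$ as
well as for $Y^t$:
\begin{itemize}
\item[(H)] if $p^j$ divides the range and $y\not\equiv0\bmod p$, then $Y^ty$ is
uniform modulo $p^j$.
\end{itemize}

\begin{definition}\label{proj}
Let $e$ be a prime with $4n/m\le e\le8n/m$. Put $S_1=\{0,\dots,m-1\}$ and
$S_2=eS_1$. Let $\Gamma$ be a random \textsc{Toeplitz} matrix of range $V^5$, with
$n$ rows and $(m-1)e+1$ columns. We denote by $X_\nu$ the matrix of its columns
with indices in $S_\nu$. The \emph{projection} is the $n\times2m$ matrix
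$X=(X_1\;X_2)$.
\end{definition}

\section{Structure-Theorem for the projection}

In this section $A$ is any invertible integer matrix of order $n$ with
\begin{equation}\label{hyp}
\|A\|\le2^\sigma,\qquad|\det A|\le2^{m\sigma}.
\end{equation}
No structure is assumed. The group $\G=A^{-1}\Z^n/\Z^n$ has $|\det A|$ elements.
They are well separated:
\begin{equation}\label{sep}
y\in A^{-1}\Z^n\ \text{ and }\ |y|_1<2^{-\sigma}\quad\Longrightarrow\quad y=0 .
\end{equation}

An \emph{$S_\nu$-relation} of $y\in\G$ is a polynomial $v\in\Z[x]$, possibly zero,
with exponents in $S_\nu$, such that $|v|<V$ and $\dist{vy}\le V^{-4}$. Let
$r_\nu(y)$ be the number of these relations. We say that $y$ is \emph{$\nu$-rich}
if $r_\nu(y)>(2V)^{m/2}$.

Let $\mathcal Q$ be the set of primitive $Q\in\Z[x]$ with $1\le\deg Q<m/2$ and
$|Q|_1\le V^2$. For $Q\in\mathcal Q$, let $\G_Q$ be the set of $y\in\G$ such that
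$|Qy-P|_1\le V^{-3}$ for some $P\in\Z[x]$ coprime to $Q$. None of these notions
depends on the representative of $y$.

\begin{theorem}\label{struct}
Suppose that $A$ satisfies (\ref{hyp}).
\begin{enumerate}
\item If $y\in\G$ is $1$-rich, there is an integer $1\le c<V$ such that either
$cy=0$, or $cy\in\G_Q$ for some $Q\in\mathcal Q$.
\item If $Q\in\mathcal Q$ has degree $d$, then $\#\G_Q\le2^{\sigma d}M(Q)^n$, and
every $2$-rich $y\in\G_Q$ satisfies
$r_2(y)\le2^{\sigma d}\,V^{m-d}\,M(Q)^{-2n}$.
\item With probability $1-O(2^{-\sigma})$, every $y\in\G$ such that
$\dist{X^ty}\le1/(4V^2)$ has order less than $V$.
\end{enumerate}
\end{theorem}

When the conclusion of (3) holds, we call $X$ \emph{faithful} for $A$. Elements of
small order cannot be excluded, as the matrix $A=2I$ shows.

\begin{proof}
We fix a representative of each $y$. For a relation $v$, we denote by $P_v$ the
integer polynomial nearest to $vy$.

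\medskip\noindent\textbf{\underline{Proof of (1) :}}
If $v$ and $v'$ are $S_1$-relations, the integer polynomial
$$v'P_v-vP_{v'}=v'(P_v-vy)-v(P_{v'}-v'y)$$
has coefficients of modulus at most $2mV^{-3}<1$, so it is zero. The fraction
$P_v/v$ is thus the same for all nonzero $S_1$-relations. Write it in lowest terms
in $\Z[x]$ as $P/(cQ)$, with $Q$ primitive of degree $d$ and $c\ge1$. Every
$S_1$-relation has the form $v=cQw$ with $w\in\Z[x]$, and then $P_v=Pw$.

A multiple of $Q$ is determined by its coefficients of degree at least $d$. Hence
$r_1(y)\le(2V)^{m-d}$, and $d<m/2$. Now take $v\neq0$. We get $c<V$ and
$|Q|_1\le2^dM(v)\le V^2$. As $w\,(Q\,cy-P)=vy-P_v$, Lemma~\ref{div} gives
$$|Q\,cy-P|_1\le(2n)^mV^{-4}\le V^{-3}.$$
If $d\ge1$, this says that $cy\in\G_Q$. If $d=0$, then $Q=\pm1$, and $cy=0$ in
$\G$ by (\ref{sep}).

\medskip\noindent\textbf{\underline{Proof of (2) :}}
Let $B$ be the $n\times(n+d)$ matrix with rows $Q,xQ,\dots,x^{n-1}Q$. By the dual
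\textsc{Jacobi-Trudi} formula \cite[I.3]{Ma}, each maximal minor of $B$ is
$\pm\lc(Q)^n$ times a \textsc{Schur} polynomial $s_\lambda$ in the $d$ roots of
$Q$, with $\lambda_1\le n$. This polynomial has degree at most $n$ in each
variable. Its coefficients are nonnegative, and their sum is
$$\prod_{i<j\le d}\frac{\lambda_i-\lambda_j+j-i}{j-i}\le(n+1)^{d(d-1)/2}.$$
There are at most $(n+1)^d$ maximal minors, so that
$\det(BB^t)\le(n+1)^{d^2}M(Q)^{2n}$.

The theorem of \textsc{Bombieri} and \textsc{Vaaler} \cite{BV} provides $d$
independent integer vectors $u_i$ with $Bu_i=0$ and
$\prod|u_i|\le\det(BB^t)^{1/2}$. Let $y\in\G_Q$, with its polynomial $P$, which
has degree less than $n+d$. We attach to $y$ the $d$ integers
$u_i\cdot P=u_i\cdot(P-Qy)$. The $i$-th has modulus at most $|u_i|$.

Suppose that $y$ and $y'$ receive the same integers. Then $P-P'$ lies in the row
space of $B$. Thus $P-P'=Qz$ with $\deg z<n$, and $z\in\Z[x]$ because $Q$ is
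primitive. Lemma~\ref{div} gives $|y-y'-z|_1\le2(2n)^dV^{-3}<2^{-\sigma}$, so that
$y=y'$ in $\G$. Therefore
$$\#\G_Q\le3^d(n+1)^{d^2/2}M(Q)^n\le2^{\sigma d}M(Q)^n .$$

Now let $y\in\G_Q$ and let $v=w(x^e)$ be an $S_2$-relation of $y$. The integer
polynomial $vP-QP_v=v(P-Qy)+Q(vy-P_v)$ has coefficients of modulus at most
$2V^{-2}$. It is zero, so $Q$ divides $w(x^e)$. Moreover $Q(0)\ne0$, since
otherwise $P(0)$ would vanish too.

We claim that distinct roots $\xi,\xi'$ of $Q$ have distinct $e$-th powers.
Suppose that $\xi^e=\xi'^e=a$. Since $d<e$, the polynomial $x^e-a$ is reducible
over $\Q(a)$. As $e$ is prime, it has a root $b$ in $\Q(a)$. One of $\xi/b$ and
$\xi'/b$ is then a primitive $e$-th root of unity, and it lies in $\Q(\xi)$ or in
$\Q(\xi')$. This forces $e-1\le d$, which is false since $e\ge4m$.

It follows that $w$ is divisible by $R=\lc(Q)^e\prod_\xi(x-\xi^e)$, roots being
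counted with multiplicity. We have $R(x^e)=\pm\prod_{\zeta^e=1}Q(\zeta x)$. So $R$
is an integer polynomial, and it is primitive because this product is nonzero
modulo every prime ideal of the cyclotomic ring. Also $M(R)=M(Q)^e$. Hence $w=Ru$
with $u\in\Z[x]$ and $\deg u<m-d$, and by Lemma~\ref{div}
$$|u|\le\beta:=m^{d+1}V\,M(Q)^{-e}.$$
If $y$ is $2$-rich, some $u$ is nonzero. Then $\beta\ge1$ and
$r_2(y)\le(3\beta)^{m-d}$. We conclude with $e(m-d)\ge2n$ and
$(3m^{d+1})^m\le(3n)^{md}\le2^{\sigma d}$.

\medskip\noindent\textbf{\underline{Proof of (3) :}}
Define $K$ by $2^K=(2V)^m$. For the analysis only, add to each parameter $g_l$ of
$\Gamma$ a sum of $K$ independent integers, uniform in $[0,V^4)$. There are fewer
than $9n$ parameters, so the probability of any event changes by at most
$9nK/V=O(2^{-\sigma})$. If $u$ is uniform in $[0,V^4)$ and $\dist\theta>V^{-4}$,
the mean of $\exp(2i\pi\theta u)$ has modulus at most $1/2$. For the new $g_l$,
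the mean of $\exp(2i\pi\theta g_l)$ thus has modulus at most $(2V)^{-m}$.

Let $\mathcal E_\nu(y)$ be the event $\dist{X_\nu^ty}\le1/(4V)$. The
\textsc{Fej\'er} kernel
$$\phi(\theta)=\sum_{|k|<V}\frac{V-|k|}{V^2}\exp(2i\pi k\theta)$$
is nonnegative, and it is at least $1/2$ when $\dist\theta\le1/(4V)$. Hence
$\Pr\mathcal E_\nu(y)$ is at most $2^m$ times the mean of
$\prod_j\phi((X_\nu^ty)_j)$. Expand this product and use (\ref{conv}). Each
relation contributes at most $V^{-m}$. Each of the other terms, whose number is at
most $(2V)^m$, contributes at most $V^{-m}(2V)^{-m}$. As $r_\nu(y)\ge1$, we obtain
\begin{equation}\label{fejer}
\Pr\mathcal E_\nu(y)\le2^{m+1}V^{-m}r_\nu(y).
\end{equation}

We discard two families of events.
\begin{itemize}
\item The events $\mathcal E_\nu(y)$ where $y$ is not $\nu$-rich. Their total
probability is at most $2\cdot2^{m\sigma}\cdot2^{m+1}(2/V)^{m/2}=O(2^{-\sigma})$.
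\item The events $\mathcal E_2(y)$ where $y$ is $2$-rich and belongs to some
$\G_Q$. By part (2) and (\ref{fejer}), a polynomial $Q$ of degree $d$ contributes
at most $2^{-7\sigma d}M(Q)^{-n}$. At most $2^{(d+j+3)(d+1)}$ integer polynomials
of degree $d$ satisfy $2^j\le M(Q)<2^{j+1}$. So the sum of $M(Q)^{-n}$ in degree
$d$ is at most $2^{(d+2)^2}\le2^{5\sigma d}$. The total is at most
$\sum_{d\ge1}2^{-2\sigma d}$.
\end{itemize}

Suppose that none of them occurs, and let $\dist{X^ty}\le1/(4V^2)$. Then $y$ is
$1$-rich. Take $c$ as in (1). The event $\mathcal E_2(cy)$ occurs, so $cy$ belongs
to no $\G_Q$. Hence $cy=0$.
\end{proof}

\section{Computation of the Projections of the Inverse}

\begin{definition}
A matrix $A$ of order $n$ is \emph{tame} if it is symmetric, invertible and
\textsc{Toeplitz}-like of size $O(\sigma)$, satisfies (\ref{hyp}), and has
$\|A^{-1}\|\le2^\sigma$.
\end{definition}

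\subsection{Pivots at low precision}

Let $A_k$ be the leading block of order $k$ of $A$. The \emph{pivots} of $A$ are
the numbers $\det A_k/\det A_{k-1}$. We need them in two settings. The first is
$\R$, with approximations in $\Z[1/2]$; we then put $s=2$. The second is
$\prod_{p\mid s}\Q_p$ for an integer $s\ge2$, with approximations in $\Z[1/s]$.
There the norm of a nonzero matrix $B$ is the least $s^j$, $j\in\Z$, such that
$s^jB$ is $p$-integral for all $p\mid s$. The factors of $s$ need not be known.

The next lemma is the algorithm of \textsc{Morf} \cite{Mo} and
\textsc{Bitmead-Anderson} \cite{BA}, with an error analysis in the manner of
\cite{DDH}.

\begin{lemma}\label{piv}
In either setting, let $A$ have order $n$ and a generator $(G,H)$ of bounded
length, with entries of $O(\log\kappa)$ bits. Suppose that $\kappa$ bounds $n$,
$s$, $\|G\|$, $\|H\|$ and all the $\|A_k^{-1}\|$. In $\Ot(n\log\kappa)$ binary
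operations, one can compute the pivots within $\kappa^{-2}$, and a generator of
bounded length of a matrix within $\kappa^{-2}$ of $A^{-1}$.
\end{lemma}

The inverse of a pivot has norm at most $\kappa$. So the approximate pivots have
the right signs in the first setting, and the right valuations at every $p\mid s$
in the second.

\begin{proof}
Put $\Delta B=ZB-BZ$, and let $f$ and $l$ be the first and the last unit vectors.
One checks that
$$\Delta B=ZBll^t-(\nabla B)Z,\qquad\nabla B=Bff^t-(\Delta B)Z^t,\qquad
\Delta(B^{-1})=-B^{-1}(\Delta B)B^{-1}.$$
Cut $B$ and $Z$ into blocks of half order. Put $S=B_{22}-B_{21}B_{11}^{-1}B_{12}$,
$P_1=(-B_{21}B_{11}^{-1}\;\;I)$ and $P_2=\binom{-B_{11}^{-1}B_{12}}{I}$. From
$P_1B=(0\;\;S)$ and $BP_2=\binom0S$ we get
$$\Delta S=P_1(\Delta B)P_2-SZ_{21}B_{11}^{-1}B_{12},\qquad
B^{-1}=\begin{pmatrix}B_{11}^{-1}&0\\0&0\end{pmatrix}+P_2S^{-1}P_1,$$
where $Z_{21}$ has rank one. Given a generator of $B$ of length $\alpha$, we
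invert $B_{11}$ recursively and form a generator of $S$ of length $\alpha+3$. We
then invert $S$ recursively and form a generator of $B^{-1}$ of length $\alpha+2$.
All lengths remain $O(\log n)$. Apart from its two recursive calls, a call thus
performs $(\log n)^{O(1)}$ products of polynomials. The scalars met at the leaves
are the pivots. To invert one of them in the second setting, we extract by a gcd
the part of its numerator made of primes of $s$, and we invert the rest modulo a
power of $s$.

Call \emph{section} a \textsc{Schur} complement of some $A_i$ in some $A_j$,
$0\le i<j$. In exact arithmetic every call receives a section. A section has norm
$\kappa^{O(1)}$, and its inverse is a block of $A_j^{-1}$. Its leading blocks and
their \textsc{Schur} complements are again sections. So there is a constant $c$
such that, for $B$ within $\kappa^{-c}$ of a section, the matrices $B^{-1}$,
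$B_{11}^{-1}$, $S^{\pm1}$, $P_1$, $P_2$ have norm $\kappa^{O(1)}$ and are
$\kappa^{O(1)}$-Lipschitz functions of $B$. A new generator is made from the
received one by multiplying it by such matrices and by appending columns of norm
$\kappa^{O(1)}$. All generators therefore have norm at most
$\Theta=\kappa^{O(\log n)}$.

Now round each generator within $u$. Let $E_h$ bound the error of a call of height
$h$, measured from the exact inverse of the matrix which this call actually
received. The formulae give $E_h\le\Theta^{O(1)}(E_{h-1}+u)$. If the received
matrix is at distance $\delta$ from its section, those passed to the two recursive
calls are at distance at most $\Theta^{O(1)}(\delta+E_{h-1}+u)$ from theirs. By
induction in the order of execution, all errors and distances are at most
$\Theta^{O(\log n)}u$, provided that this quantity is below $\kappa^{-c}$. It
suffices to take $u=\kappa^{-c'\log^2n}$ with a large constant $c'$. All numbers
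then have $O(\log^2n\,\log\kappa)$ bits.
\end{proof}

\begin{lemma}\label{real}
Let $A$ be tame and let $b\ge1$ be a constant integer. With probability at least
$1-1/n$, one obtains in $\Ot(n\sigma)$ binary operations the signature of $A$, and
a generator of bounded length of a matrix $B$ with
$\|B-A^{-1}\|\le2^{-b\sigma}$.
\end{lemma}

\begin{proof}
Put $\eta=2^{-(b+4)\sigma}$ and draw $t$ in $\{1,\dots,n^3\}$. The blocks $A_k$
have at most $n^2$ eigenvalues $\lambda$ in all, and each satisfies
$|\lambda+t\eta|<\eta/2$ for at most one $t$. With the stated probability,
Lemma~\ref{piv} thus applies to $A+t\eta I$, with some $\kappa\ge2/\eta$ such that
$\log\kappa=O(\sigma)$. Since $n^3\eta\le2^{-\sigma-1}$, this matrix has the
signature of $A$, and its inverse is within $2^{2\sigma+1}n^3\eta$ of $A^{-1}$.
Its signature is the sum of the signs of its pivots.
\end{proof}

\subsection{Splitting a lattice}

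We have to separate the short vectors of a lattice from the long ones. Recursion
on adjacent blocks goes back to \textsc{Koy} and \textsc{Schnorr} \cite{KS}.
\textsc{Neumaier} and \textsc{Stehl\'e} \cite{NS} use it to find one short vector
at a cost almost quartic in the dimension, and the faster bounds of \cite{KEF,RH}
rest on heuristics. For our problem an almost cubic bound can be proved.

\begin{lemma}\label{split}
Let $B$ be an integer matrix of order $k=O(m)$ with
$\|B\|,\|B^{-1}\|\le2^{O(\sigma)}$. Let $L=B\Z^k$, and let $\theta=O(\sigma)$ be a
positive integer. Suppose that the vectors of $L$ of length less than
$2^{\theta-\sigma}$, and those of length at most $2^{\theta+2\sigma}$, span the
same real space $E$. Then a basis of $L\cap E$, of size $O(\sigma)$, can be
computed in $O(\mathcal C)$ binary operations.
\end{lemma}

\begin{proof}
Fix an integer $\rho\ge1000$ with $10\le\rho^{\varepsilon/2}$. By adding
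orthogonal vectors of length $2^{\theta+3\sigma}$, we may suppose that
$k=2\rho^J$. Put $\eta_\nu=\sigma(10\rho)^{\nu-J}$ for $0\le\nu\le J$. We have
$\eta_0\ge10$, because $\sigma\ge m^{3/2}$.

The \emph{profile} of a basis is the sequence $\lambda_1,\dots,\lambda_k$ of the
logarithms of its \textsc{Gram-Schmidt} lengths. Initially $\lambda_i=O(\sigma)$.
We suppose for the moment that the profile is always known within $1/4$.

\medskip\noindent\textbf{\underline{The procedure :}}
Cut the indices into consecutive blocks of length $\rho^\nu$. A \emph{window} of
level $\nu$ is the union of two adjacent blocks. The procedure
$\mathbf{SPLIT}_\nu(I,t)$ changes the basis inside such a window $I$. On return,
there are no $i<j$ in $I$ with $\lambda_i>t+\eta_\nu$ and $\lambda_j<t-\eta_\nu$.

At level $0$, we have $I=\{i,i+1\}$. If the computed value of
$\lambda_i-\lambda_{i+1}$ is at least $2$, we apply the reduction of
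\textsc{Gauss} to the projected lattice of rank two, after which this difference
is less than $1$. In both cases the requirement is met. The reduction lowers
$\lambda_i$, preserves $\lambda_i+\lambda_{i+1}$, and leaves both values between
the old ones. The profile changes in no other way. Hence it stays in its initial
range, its partial sums never increase, and, during a call, the maximum over an
initial segment of the window never increases and the minimum over a final segment
never decreases.

At level $\nu\ge1$, the window consists of blocks $I_1,\dots,I_{2\rho}$ of length
$h=\rho^{\nu-1}$. Write $\eta=\eta_\nu$ and $\eta'=\eta_{\nu-1}$. Start with $a=1$
and $b=2\rho$, and repeat the following round while $b-a\ge2$.
\begin{enumerate}
\item Call $\mathbf{SPLIT}_{\nu-1}(I_a\cup I_{a+1},\,t+\eta/2)$. If the computed
profile is at most $t+\eta-1$ on $I_a$, increase $a$ by one and end the round.
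\item Call $\mathbf{SPLIT}_{\nu-1}(I_{b-1}\cup I_b,\,t-\eta/2)$. If the computed
profile is at least $t-\eta+1$ on $I_b$, decrease $b$ by one and end the round.
\item If $b-a\ge3$, choose $j$ with $a<j<b-1$ for which the computed mean of the
profile drops most from $I_j$ to $I_{j+1}$. Call
$\mathbf{SPLIT}_{\nu-1}(I_j\cup I_{j+1},\,t')$, where $t'$ is the computed mean on
this window.
\end{enumerate}
When $b=a+1$, finish with $\mathbf{SPLIT}_{\nu-1}(I_a\cup I_b,\,t)$. The profile
remains at most $t+\eta$ before $I_a$ and at least $t-\eta$ after $I_b$. So the
last call establishes the requirement.

\medskip\noindent\textbf{\underline{The number of calls :}}
Consider a round which changes neither $a$ nor $b$. After step 1, some value on
$I_a$ exceeds $t+\eta/2+\eta'$, so the profile is at least $t+\eta/2-\eta'$ on
$I_{a+1}$. Likewise, after step 2 it is at most $t-\eta/2+\eta'$ on $I_{b-1}$.

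If $b-a=2$, step 2 has thus lowered the mean on $I_{b-1}$ by more than $\eta'$. If
$b-a\ge3$, the mean drops by at least $(10\rho-2)\eta'$ from $I_{a+1}$ to
$I_{b-1}$, in at most $2\rho-3$ steps. So it drops by at least $5\eta'-1$ at the
chosen $j$. After step 3, the profile is either at most $t'+\eta'$ on $I_j$, or at
least $t'-\eta'$ on $I_{j+1}$. In both cases the mean on $I_j$ has fallen by at
least $\eta'$.

Such a round therefore lowers by at least $h\eta'$ the quantity
$\sum_{h\mid i}(\lambda_1+\dots+\lambda_i)$. This quantity never increases and its
modulus is $O(k^2\sigma/h)$. In the whole execution, the number of such rounds at
level $\nu$ is thus $O(k^2\sigma/(h^2\eta'))=O((10\rho^3)^{J-\nu+1})$. Each call
has fewer than $2\rho$ other rounds. The number $N_\nu$ of calls of level $\nu$
satisfies
$$N_J=1,\qquad N_{\nu-1}\le(4\rho+1)N_\nu+O\big((10\rho^3)^{J-\nu+1}\big),$$
whence $N_\nu=O((10\rho^3)^{J-\nu})$.

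\medskip\noindent\textbf{\underline{The precision :}}
A call stores a dyadic approximation $\Phi$ of the \textsc{Gram} matrix of its
window, projected orthogonally to the preceding vectors. It returns a unimodular
matrix, which its parent applies exactly to its own $\Phi$. On entry, and after
each recursive call, the basis is size-reduced so that its \textsc{Gram-Schmidt}
coefficients have modulus at most $1$. This does not affect the profile.

A size-reduced \textsc{Gram} matrix with profile $O(\sigma)$ has norm and inverse
norm $2^{O(\sigma+k)}=2^{O(\sigma)}$. A unimodular matrix which transforms one
such matrix into another consequently has size $O(\sigma)$. So all the matrices
met have condition number $2^{O(\sigma)}$, with a constant independent of the
level. The \textsc{Cholesky} factorization with $O(\sigma)$ bits
\cite[Ch.~10]{Hi} then gives, with any prescribed error $2^{-O(\sigma)}$, the
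profile, the coefficients needed for size reduction, and the matrix of the next
window. We round the latter with relative error at most $2^{-\sigma}$ as a
quadratic form. Relative errors of positive forms are preserved by changes of
basis, restrictions and \textsc{Schur} complements. They only accumulate along the
$J$ levels, and the profile is indeed known within $1/4$.

Each recursive call thus costs its parent, of level $\nu$, $\Ot(\rho^{3\nu}\sigma)$
binary operations. A reduction of \textsc{Gauss} costs $\Ot(\sigma)$ \cite{Sc}. The
total is $\Ot(10^J\rho^{3J}\sigma)=O(\mathcal C)$.

\medskip
After $\mathbf{SPLIT}_J(\{1,\dots,k\},\theta)$, there is an $r$ such that
$\lambda_i\le\theta+\sigma$ for $i\le r$ and $\lambda_i\ge\theta-\sigma$ for
$i>r$. The first $r$ vectors have length at most $k2^{\theta+\sigma}$, so they lie
in $E$. A vector of $L$ outside their span has length at least
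$2^{\theta-\sigma}$, so they span $E$. They form the required basis.
\end{proof}

\subsection{Exact reconstruction}

\begin{proposition}\label{rec}
Let $A$ be tame and let $X$ be faithful for $A$. Let $W=(Y\;X)$ have $w=O(m)$
columns, where $Y$, possibly empty, is a row of a bounded number of integer
\textsc{Toeplitz} blocks of size $O(\sigma)$. Put
$$C=W^tA^{-1}W,\qquad\Lambda=\{v\in\Z^w:\ Cv\in\Z^w\}.$$
With probability at least $1-1/n$, one obtains in $O(\mathcal C)$ binary
operations a matrix $D$ whose columns are a basis of $\Lambda$, and the matrix
$N=CD$. Both have size $O(\sigma)$.
\end{proposition}

\begin{proof}
We first approximate $C$. Take $B$ from Lemma~\ref{real}, with $b$ large, and form
a generator $(G,H)$ of $F=(Y\;\Gamma)^tB\,(Y\;\Gamma)$. Let $k$ be the number of
columns of $Y$; we have $k+m\le e$. The matrix $W^tBW$ consists of the $F_{ij}$
with $i,j$ in $I=\{0,\dots,k+m-1\}\cup(k+S_2)$. By (\ref{gen}),
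$$F_{ij}=F_{i-e,\,j-e}+\sum_{0\le l<e}(GH^t)_{i-l,\,j-l}.$$
For $i,j\in I$, the first term either vanishes or has both indices in $I$. The
sums are the entries of one product of an $O(m)\times O(e)$ matrix by an
$O(e)\times O(m)$ matrix, and $e=O(m^{1.72})$. By (F3) we thus obtain, after
rounding and at cost $O(\mathcal C)$, an integer matrix $C'$ with
$\|C'-V^9C\|\le w$.

Next we show that $\Lambda$ has enough short vectors. As $C$ is symmetric, the
dual lattice of $\Lambda$ is $\Z^w+C\Z^w$. Its elements have the form $z+W^ty$
with $z\in\Z^w$ and $y\in A^{-1}\Z^n$. Suppose that one of them has length at most
$1/(4V^2)$. Then $y$ has order $q<V$ in $\G$, since $X$ is faithful. The vector
$q(z+W^ty)$ is integral and of length less than $1$, so it is zero. By the
transference theorem \cite{Ba}, the product of the first minimum of the dual and
of the last minimum of $\Lambda$ is at most $w$. Hence $\Lambda$ contains
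independent vectors $v_1,\dots,v_w$ of length at most $4wV^2$.

Consider the lattice and the real space
$$L=\{(C'v-V^9u,\;v):u,v\in\Z^w\},\qquad E=\{((C'-V^9C)v,\;v):v\in\R^w\}.$$
The points of $L\cap E$ are those with $u=Cv$, so they correspond to the
$v\in\Lambda$. The $v_i$ give vectors of length less than $V^3$ which span $E$.
Conversely, suppose that a vector of $L$ has length at most $V^4$. Then
$\|Cv-u\|\le(w+1)V^{-5}$. The integers $v_i^t(Cv-u)=(Cv_i)^tv-v_i^tu$ have modulus
less than $1$. They vanish, so $u=Cv$ and the vector lies in $E$.
Lemma~\ref{split} applies to the basis
$\left(\begin{smallmatrix}V^9I&C'\\0&I\end{smallmatrix}\right)$ of $L$, with
$\theta=35\sigma$. The coordinates $v$ and $u$ of its output are the columns of
$D$ and $N$.
\end{proof}

For an integer matrix $J$ of order $w$ and size $O(\sigma)$, we deduce from (F2),
at the same cost, the ratio
\begin{equation}\label{ratio}
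\frac{\det(A+WJW^t)}{\det A}=\det(I+JC)=\frac{\det(D+JN)}{\det D}.
\end{equation}

\section{Application to \textsc{Toeplitz} matrices}

\subsection{Reduction to a tame matrix}

An invertible integer matrix has few very small eigenvalues. A correction of rank
$m$ removes them.

\begin{proposition}\label{tame}
Let $T$ be symmetric, invertible and \textsc{Toeplitz}-like of size $\tau$. For a
suitable $\sigma=O(n(\tau+\log n)/m)$, one can draw an $n\times m$ integer
\textsc{Toeplitz} matrix $Y$ of size at most $\sigma$, and an integer
$1\le t\le n^2$, such that $A=T+tYY^t$ is tame with probability $1-O(1/n)$.
\end{proposition}

\begin{proof}
Choose $\tau_1=O(\tau+\log n)$ with $2^{\tau_1}\ge\max(n,\|T\|)$, and put
$\sigma_0=\lceil4n\tau_1/m\rceil$. Let $E_0$ be spanned by the eigenvectors of $T$
whose eigenvalues have modulus less than $2^{-\sigma_0}$. Since $|\det T|\ge1$, we
have $\dim E_0\le m/4$. Take $Y$ random of range $R=2^{2\sigma_0}$, so that
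$\|Y\|\le nR$, and take $t$ uniform.

Fix a unit vector $y$. By (\ref{conv}), $Y^ty=Bg$, where $B$ has the rows
$y,xy,\dots,x^{m-1}y$. By Lemma~\ref{div}, $\|vy\|\ge(4n)^{-m}\|v\|$ when
$\deg v<m$. So the $m$ singular values of $B$ are at least $(4n)^{-m}$. Let $B_0$
be a square submatrix of order $m$ whose determinant has maximal modulus. The
entries of $B_0^{-1}B$ have modulus at most $1$, whence
$\|B_0^{-1}\|\le2n(4n)^m\le2^{\sigma_0}$. Fixing the parameters $g_l$ outside the
columns of $B_0$, we get
$$\Pr\big(\|Y^ty\|\le2\big)\le(5\cdot2^{\sigma_0}/R)^m .$$
The unit sphere of $E_0$ has a net of mesh $1/(nR)$ with at most $(3nR)^{m/4}$
points. So, with probability $1-O(1/n)$, we have $\|Y^ty\|\ge\|y\|$ on $E_0$. In
that case every unit vector $y$ of $\R^n$ satisfies
$$\|Ty\|+\|Y^ty\|\ge\eta:=2^{-4\sigma_0}.$$
Indeed, the first term suffices if the component of $y$ orthogonal to $E_0$ has
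length at least $1/(4nR)$. Otherwise the second term is at least $1/2$.

Let $t$ vary in $[0,n^2]$. The eigenvalues of $T+tYY^t$ form $n$ analytic
branches. The derivative of a branch is $\|Y^ty\|^2\ge0$, where $y$ is a unit
eigenvector. While the eigenvalue has modulus at most $\eta/2$, we have
$\|Ty\|\le\eta/2+n^3R\,\|Y^ty\|$, so the derivative is at least
$\gamma=\eta^2/(2+2n^3R)^2$. Each branch is therefore in $(-\gamma/2,\gamma/2)$ for
at most one integer $t$. With probability at least $1-1/n$, we obtain
$\|A^{-1}\|\le2/\gamma=2^{O(\sigma_0)}$.

Finally, at most $m$ singular values of $A$ exceed $\|T\|$. Hence
$|\det A|\le2^{n\tau_1}\|A\|^m=2^{O(m\sigma_0)}$. We take for $\sigma$ a large
constant multiple of $\sigma_0$.
\end{proof}

\subsection{Signature}

\begin{proposition}\label{sign}
Let $A=T+tYY^t$ be as above and tame, and let $X$ be faithful for $A$. With
probability at least $0.99$, one obtains $\sig T$ and $\det T/\det A$ in
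$O(\mathcal C)$ binary operations.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{rec} to $W=(Y\;X)$. The ratio is given by (\ref{ratio}).
Put $C_Y=Y^tA^{-1}Y$. The two \textsc{Schur} complements of
$\left(\begin{smallmatrix}A&Y\\Y^t&I/t\end{smallmatrix}\right)$ give
$$\sig T=\sig A+\sig(I-tC_Y)-m,$$
and Lemma~\ref{real} provides $\sig A$. Let $U$ consist of the last $2m$ columns
of the identity of order $3m$. The matrix
$\left(\begin{smallmatrix}I-tC&U\\U^t&0\end{smallmatrix}\right)$ is congruent to
the direct sum of $I-tC_Y$ and of $2m$ hyperbolic planes. It is also congruent to
$$\begin{pmatrix}D^t(D-tN)&D^tU\\U^tD&0\end{pmatrix},$$
an integer matrix of order $5m$ and size $O(\sigma)$. We apply (F2) to it.
\end{proof}

\subsection{Determinant}

A projection of order $2m$ sees at most $2m$ invariant factors. The others divide
an integer $s$ of size $O(\sigma)$, and we recover them by an $s$-adic
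computation. The use of random corrections of small rank to study invariant
factors is due to \textsc{Eberly}, \textsc{Giesbrecht} and \textsc{Villard}
\cite{EGV}. We need a \textsc{Toeplitz} version.

\begin{lemma}\label{padic}
Let $A$ and $B$ be integer matrices of formats $i\times i$ and $k\times i$, with
no common nonzero vector in their kernels. Let $p$ be a prime, and let
$\mathcal L$ be the set of $y\in\Q_p^i$ such that $Ay$ and $By$ are $p$-integral.
Let $R$ be a random $i\times k$ \textsc{Toeplitz} matrix whose range is a multiple
of $p^j$, $j\ge1$. With probability at least $1-2p^{-j}$, the matrix $A+RB$ is
invertible and $p^j(A+RB)^{-1}\Z_p^i\subset\mathcal L$.
\end{lemma}

\begin{proof}
The $\Z_p$-module $\mathcal L$ is free of rank $i$. If the conclusion fails, some
$y\in\mathcal L\setminus p\mathcal L$ satisfies $(A+RB)y\equiv0\bmod p^j$. Then
$By\not\equiv0\bmod p$, for otherwise $y/p\in\mathcal L$. By (H), a given $y$
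satisfies the congruence with probability at most $p^{-ji}$. The congruence depends
only on the class of $y$ modulo $p^j\mathcal L$ and up to a unit. There are at most
$2p^{j(i-1)}$ such classes.
\end{proof}

The \emph{$s$-part} of a nonzero rational number $r$ is
$\prod_{p\mid s}p^{v_p(r)}$. It is computed in quasi-linear time by modular
powering and gcds.

\begin{proposition}\label{det}
Let $A$ be tame and let $X$ be faithful for $A$. With probability at least $0.97$,
one obtains $|\det A|$ in $O(\mathcal C)$ binary operations.
\end{proposition}

\begin{proof}
Let $\mathcal H$ be the subgroup of $\G$ generated by the columns of $A^{-1}X$.
Let $\mathcal K$ be the subgroup of those $y$ for which $X^ty$ is integral. As $A$
is symmetric, $\mathcal K$ is the dual group of
$\G/\mathcal H\simeq\Z^n/(A\Z^n+X\Z^{2m})$. These groups have the same exponent
$a$, and $a<V$ because $X$ is faithful.

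\medskip\noindent\textbf{\underline{A multiple of $a$ :}}
Draw an integer vector $z$ uniformly in $[0,V^2)^n$ and apply
Proposition~\ref{rec} to $W=(z\;X)$. Some column $(q,v)$ of $D$ has $q\ne0$. The
class of $y=A^{-1}(qz+Xv)$ belongs to $\mathcal K$. So the least common
denominator $q'$ of $y$ is less than $V$. We find it in $\Ot(n\sigma)$ binary
operations, by Lemma~\ref{real} and continued fractions. The order of $z$ in
$\Z^n/(A\Z^n+X\Z^{2m})$ divides $qq'$.

Do this for ten independent vectors $z$, and let $s$ be twice the product of the
ten numbers $|qq'|$. Then $\log s=O(\sigma)$. For $p\mid a$, the order of $z$ is a
multiple of $p^{v_p(a)}$ unless a certain nonzero linear form modulo $p$ vanishes
at $z$. This has probability at most $1.01/p$. Hence $a$ divides $s$, except with
probability at most $\sum_p(1.01/p)^{10}<0.002$.

\medskip\noindent\textbf{\underline{The primes which do not divide $s$ :}}
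Apply Proposition~\ref{rec} to $W=X$. The group $\Z^{2m}/\Lambda$ is isomorphic to
$\mathcal H/(\mathcal H\cap\mathcal K)$. For $p\nmid s$, the groups $\mathcal K$
and $\G/\mathcal H$ have order prime to $p$. Thus $v_p(\det A)=v_p(\det D)$.

\medskip\noindent\textbf{\underline{The primes which divide $s$ :}}
Put $k=2m+8$ and $j=\lceil\log n\rceil+10$. Draw independent random
\textsc{Toeplitz} matrices $Y$ and $R$, of format $n\times k$ and of ranges $s$
and $s^{10}$, and $R'$, of order $n$ and range $s^j$. Set
$$A'=A+RY^t,\qquad A''=A'+s^{12}R' .$$

Let $p\mid s$. The group $s\G$ is contained in $\mathcal H$, which has $2m$
generators. So it has fewer than $p^{2m}$ elements of order $p$. By (H), except
with probability $p^{-8}$, none of them has an integral image under $Y^t$. In that
case, if $y\in\Q_p^n$ and if $Ay$ and $Y^ty$ are $p$-integral, then $sy$ is
$p$-integral; otherwise some multiple of $sy$ would be such an element.
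Lemma~\ref{padic}, with $B=Y^t$, now shows that $s^{11}A'^{-1}$ exists and is
$p$-integral, except with probability $2p^{-10}$. It follows that
$A'^{-1}A''\equiv I\bmod p$, so $\det A''$ and $\det A'$ have the same valuation
at $p$.

Apply Lemma~\ref{padic} again to each leading block $A'_i$, with $B=s^{12}I$.
Except with probability $2np^{-j}\le2p^{-10}$, all the matrices
$s^{12+j}(A''_i)^{-1}$ exist and are $p$-integral. The sum of all these
probabilities over all primes is less than $0.01$.

We can therefore apply Lemma~\ref{piv} to $A''$ in the $s$-adic setting, with
$\log\kappa=O(\sigma\log n)$. The product of the $s$-parts of the approximate
pivots is the $s$-part of $\det A''$, hence that of $\det A'$. This costs
$\Ot(n\sigma)$. Finally, (\ref{ratio}) with $W=(R\;Y\;X)$ gives $\det A'/\det A$,
and so the $s$-part of $\det A$.

We have used Proposition~\ref{rec}, Lemma~\ref{real} and (F2) a bounded number of
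times. By repeating (F2) a bounded number of times, we make their total
probability of error less than $0.01$.
\end{proof}

\subsection{Fast Algorithm}

\begin{theorem}\label{main}
Fix $\alpha\ge1$ and $\varepsilon>0$. Let $T$ be any integer matrix of order $n$,
given by an integer generator of length $\alpha$ and size $\tau\ge1$. A Monte
Carlo algorithm computes the determinant and the rank of $T$, and its signature if
$T$ is symmetric, in
$$O(n^{1.74}\,\tau^{1+\varepsilon})$$
binary operations. The answer is correct with probability at least $2/3$.
\end{theorem}

\begin{proof}
The algorithm is the following. It is stopped if it exceeds the announced time.

\begin{center}
\begin{tabular}{rp{11.5cm}}
\hline
\multicolumn{2}{c}{ALGORITHM \textbf{SDT}\rule[-5pt]{0pt}{17pt}}\\
\hline\hline
1 --& Draw a prime $\ell\ge n^3$ of $O(\log(n\tau))$ bits. Compute the rank $r$
and the determinant of $T$ modulo $\ell$ by (F1). If $r<n$, the determinant is
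$0$.\\
2 --& For the signature of a symmetric $T$, put $T_0=P^tTP$, where $P$ is a random
$n\times r$ \textsc{Toeplitz} matrix of range $\ell$. For the determinant, when
$r=n$, put $T_0=\left(\begin{smallmatrix}0&T\\T^t&0\end{smallmatrix}\right)$.\\
3 --& Choose $m$ and $\sigma$ according to the order and the size of $T_0$. Draw
$A=T_0+tYY^t$ (Proposition~\ref{tame}), then $X$ (Definition~\ref{proj}).\\
4 --& Compute $\sig T_0$ and $\det T_0/\det A$ (Proposition~\ref{sign}). For the
signature, return $\sig T_0$.\\
5 --& Compute $|\det A|$ (Proposition~\ref{det}). Return the square root of
$|\det T_0|$ which is congruent to $\det T$ modulo $\ell$.\\
\hline
\end{tabular}
\end{center}

Fix a nonzero minor of $T$ of maximal order. It has $\Ot(n\tau)$ prime factors, so
$\ell$ can be drawn in such a way that it avoids them with probability $0.99$.
Then $r$ is the rank of $T$, and the sign in step 5 is determined.

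Suppose that $T$ is symmetric. By (H), a given nonzero $v\in\F_\ell^r$ satisfies
$TPv=0$ with probability $\ell^{-r}$. Except with probability $1/(\ell-1)$, the
columns of $P$ thus span a complement of the kernel of $T$ modulo $\ell$. Then
$P^tTP$ is invertible modulo $\ell$, hence over $\Q$. It is a restriction of rank
$r$ of a real form of rank $r$, so it has the signature of $T$. For the other
choice of $T_0$, we have $|\det T_0|=(\det T)^2$.

In both cases $T_0$ is symmetric, invertible and \textsc{Toeplitz}-like, of order
at most $2n$ and size $O(\tau+\log n)$. If its order is bounded, we treat it by
elimination. Otherwise $A$ is tame by Proposition~\ref{tame}, $X$ is faithful by
Theorem~\ref{struct}, and steps 4 and 5 are correct. The probabilities of failure
add up to less than $1/3$.

Steps 1 to 3 cost $\Ot(n\tau+n\sigma)$, and steps 4 and 5 cost
$O(m^{3+\varepsilon}\sigma^{1+\varepsilon})$. Both $n\sigma$ and $m^3\sigma$ are
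$\Ot(n^{1+2/2.72}\tau)$, and $1+2/2.72<1.736$. The bound follows, since
$\varepsilon$ may be taken as small as we wish.
\end{proof}

As usual, repetition and a majority vote make the probability of error
exponentially small.

\begin{corollary}\label{cor}
For data of size $\tau$, each of the following is computed exactly by a Monte
Carlo algorithm in $O(n^{1.74}\tau^{1+\varepsilon})$ binary operations:
\begin{enumerate}
\item the signature, the rank and the determinant of a Hermitian
\textsc{Toeplitz} matrix of order $n$ over $\Z[i]$;
\item the determinant of an integer \textsc{Toeplitz} or \textsc{Hankel} matrix of
order $n$ and, if it is invertible, any one coordinate of the solution of a linear
system with this matrix and an integer right-hand side;
\item any one coefficient of any symmetric or classical subresultant of two
integer polynomials of degree at most $n$.
\end{enumerate}
\end{corollary}

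\begin{proof}
For (1), write the matrix as $U+iU'$ with $U$ and $U'$ real. The symmetric matrix
$\left(\begin{smallmatrix}U&-U'\\U'&U\end{smallmatrix}\right)$ has the same
eigenvalues, with doubled multiplicities. It gives the signature, the rank and the
modulus of the determinant. The number of negative eigenvalues gives the sign. For
(2), reverse the columns in the \textsc{Hankel} case, and use the rule of
\textsc{Cramer}; a single column is a \textsc{Toeplitz} block. For (3), the
coefficient of order $l$ of the $j$-th symmetric subresultant is the determinant
of the matrix $\mathrm{Sylv}_{j,l}$ of \cite[Section 2.1]{BSP}. This matrix has
order at most $2n$ and consists of six \textsc{Toeplitz} blocks. A coefficient of
a classical subresultant is likewise a determinant with four such blocks.
\end{proof}

\section{Conclusion}

The signature and the determinant of a Hermitian \textsc{Toeplitz} matrix over
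$\Z[i]$ can be obtained, with randomization, in less time than it may take to
write its leading minors. The result is asymptotic. It relies on fast matrix
multiplication, and we have not tried to make the constants small.

The number $1.72$ comes only from (F3). If $\omega(k)\le3$ for some $k$ between
$1.72$ and $2$, the same proof gives the exponent $1+2/(1+k)+\varepsilon$. The
bound $9/4$ for square matrices, announced in \cite{OA}, allows $k=7/4$ and the
exponent $19/11+\varepsilon$. To go below $5/3$ in this way, one would need a
subcubic version of Lemma~\ref{split}.

Our proof does not cover the signature of \textsc{Hankel} matrices, nor
non-Hermitian determinants over $\Z[i]$. We also leave open the existence of a
deterministic or Las Vegas algorithm of subquadratic cost, and that of an almost
linear one.

\end{document}
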